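\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}[section]
\newtheorem{theorem}[Th]{Theorem}
\newtheorem{lemma}[Th]{Lemma}
\newtheorem{corollary}[Th]{Corollary}
\newtheorem{definition}[Th]{Definition}
\newtheorem{remark}[Th]{Remark}
\newtheorem{problem}[Th]{Problem}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\epf}{\hfill$\Box$\par\medskip}
\newcommand{\Rexp}{\mathbb{R}_{\exp}}

\title{\bf Entropic Geometry without Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract.}
For classical systems with $n\geq3$ outcomes we prove an equation whose right-hand side contains no numbers:
\begin{center}
Quantitative Probability = Bayesian Order + Equality of Entropy
\end{center}
Explicitly: 1.~Once the outcomes are named, probabilities, mixtures and Bayesian updating are first-order definable from the Bayesian order and the relation of having equal Shannon entropy. The definable relations are exactly those of the real exponential field.
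2.~One need not know which entropy is being compared. Among strictly concave analytic trace-form entropies, and for $n\geq6$, the only ambiguity in the probabilities is the duality between the R\'enyi orders $q$ and $1/q$. Within this class Shannon entropy is unambiguous for all $n\geq3$.
3.~For quantum states in dimension $n\geq3$, the spectral order and equality of von Neumann entropy define the eigenvalues. They do not define mixing, whatever relations among subspaces are added.

\section{Introduction}

The idea of deriving probability from information is an old one. Ingarden and Urbanik took information as the primitive notion \cite{IU}, and Domotor studied comparative information and entropy of events and partitions \cite{Dom}. Coecke \cite{Coe} starts instead from a comparison of the distributions themselves, the {\it Bayesian order\,} $(\Delta^n,\sqsubseteq)$ of Coecke and Martin \cite{CM}. He constructs this poset from Boolean logic, and shows that an order automorphism which fixes the pure states and preserves the values of Shannon entropy is the identity \cite[Corollary 5.2]{Coe}. In that sense order and entropy determine probability.

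Two things are supplied from outside in this result: a real number for every state, and the formula by which that number is to be read. We ask what remains when both are withheld. One is given the abstract poset and is told which pairs of states are {\it equally\,} uncertain, but neither how uncertain they are nor according to which entropy. Are the probabilities determined? Can they be written down? For $n=2$ they are not determined, since equal entropy only pairs $(p,1-p)$ with $(1-p,p)$. For $n\geq3$ the answers are:
\begin{enumerate}
\item Among all smooth entropies (Definition \ref{def:ent}), the data determine the probabilities up to a single exponent, $x_i\mapsto x_i^\alpha/\sum_jx_j^\alpha$. If the entropy is known they determine them exactly (Theorem \ref{th:escort}).
\item Among strictly concave analytic trace-form entropies with $n\geq6$, they determine both the probabilities and the entropy, up to its scale and origin. The only exceptions are the R\'enyi--Tsallis entropies of order $q\neq1$, which have exactly two readings. For Shannon entropy $n\geq3$ suffices (Theorems \ref{th:dual} and \ref{th:shannon}).
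\item For Shannon entropy the reconstruction is by first-order formulas. The data define the logic, the real exponential field, and no further link between the two (Theorem \ref{th:def}). This recovers classical mixing, and provably does not recover quantum mixing.
\end{enumerate}

We know of no earlier treatment of these questions. Later work on the Bayesian order places it in a family of information orders \cite{Wet}. That level sets of an entropy often matter more than its values is stressed in \cite{GGJ}. The duality $q\leftrightarrow1/q$ is well known \cite{TMP}, \cite[\S2.3]{Ber}; our contribution is that there is no other. A different characterization of the same family among trace-form entropies, by composability, is in \cite{ET}. In Section \ref{sec:def} we borrow from model theory the device of building a field from slopes of definable curves \cite{MPP,PS}.

\section{Preliminaries}

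Throughout, $n\geq3$. We recall the objects of \cite{CM,Coe}. Let $\Delta^n$ be the probability distributions on $\{1,\ldots,n\}$, with pure states $e_i$ and uniform state $\bot$, and let $\Lambda^n$ be the decreasing ones. For $\lambda\in\Lambda^n$ and $k<n$ set
\[
t_k(\lambda):=\log(\lambda_k/\lambda_{k+1}),\qquad t_k(\lambda):=\infty\ \mbox{ if }\lambda_{k+1}=0 .
\]
This identifies $\Lambda^n$ with those tuples in $[0,\infty]^{n-1}$ in which every entry following an $\infty$ is $\infty$. The Bayesian order on $\Lambda^n$ is the pointwise order of these tuples. Two elements of $\Delta^n$ satisfy $x\sqsubseteq y$ when a single permutation takes both into $\Lambda^n$ and they are so related there. Two density matrices satisfy $\rho\sqsubseteq\sigma$ in the {\it spectral order\,} $(\Omega^n,\sqsubseteq)$ when some orthonormal basis diagonalizes both and the diagonals are so related in $\Delta^n$.

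A {\it logic\,} is a bounded poset $A$ whose maximal chains all have $n+1$ elements. Elements other than $0,1$ are {\it proper}. A {\it flag\,} is a chain $\vec a=(a_1<\cdots<a_{n-1})$ of proper elements, and $a_k$ has {\it rank\,} $k$.

\begin{definition}[Entropic geometry]\rm
In a pair $(\vec a,\lambda)$ of a flag and a list $\lambda\in\Lambda^n$, call $a_k$ {\it essential\,} if $\lambda_k>\lambda_{k+1}$. Identify pairs with the same list and the same essential elements. The classes $x=[\vec a,\lambda]$ are the {\it states}; they form the set $D_A$, and we write $\lambda^x:=\lambda$. A flag {\it carries\,} $x$ if it contains the essential elements of $x$. Set $x\sqsubseteq y$ if some flag carries both and $\lambda^x\sqsubseteq\lambda^y$.
\end{definition}

This is the construction of \cite[\S6]{Coe}, and it yields a poset with a bottom $\bot$ \cite[Proposition 6.1]{Coe}. For the powerset of $\{1,\ldots,n\}$ flags are permutations, and $D_A=(\Delta^n,\sqsubseteq)$. For the lattice $\mathbb{L}^n$ of subspaces of $\mathbb{C}^n$ flags are ordered orthonormal bases up to phases, and the spectral theorem gives $D_A=(\Omega^n,\sqsubseteq)$.

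\begin{definition}\label{def:ent}\rm
A (smooth) {\it entropy\,} is a continuous symmetric map $\mu:\Delta^n\to\mathbb{R}$, of class $C^1$ in the interior, such that
\begin{enumerate}
\item its derivative $\partial_{ij}\mu$ in the direction $e_i-e_j$ is negative at every interior point with $x_i>x_j$;
\item $\mu(e_1)<\mu(\frac12,\frac12,0,\ldots,0)$.
\end{enumerate}
For $x,y\in D_A$ we write $x\approx_\mu y$ if $\mu(\lambda^x)=\mu(\lambda^y)$.
\end{definition}

The first condition is the strict form of Schur's criterion. Examples are the {\it trace-form entropies\,} $\mu_\varphi(x)=\sum_i\varphi(x_i)$, where $\varphi$ is always assumed continuous and strictly concave on $[0,1]$ and real-analytic on $(0,1)$. Shannon entropy $H$ has $\varphi(s)=-s\log s$. For $q>0$, $q\neq1$, the R\'enyi entropy $R_q(x)=\frac1{1-q}\log\sum_ix_i^q$ and the Tsallis entropy of order $q$ have the level sets of $\mu_\varphi$ with $\varphi(s)=s^q/(1-q)$.

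For $\alpha>0$ the {\it escort map\,} is $E_\alpha(x)_i:=x_i^\alpha/\sum_jx_j^\alpha$. It multiplies every $t_k$ by $\alpha$, so it is an order automorphism of $\Delta^n$. Substitution gives the duality
\begin{equation}\label{eq:dual}
R_{1/q}\circ E_q=R_q .
\end{equation}

\section{Coordinates}

Let $a\in A$ be proper of rank $k$, and let $t\in[0,\infty]$. Let $c_a(t)$ be the state on a flag through $a$ whose list is proportional to $(1,\ldots,1,e^{-t},\ldots,e^{-t})$, with $k$ ones. The {\it axis\,} of $a$ is $\{c_a(t)\mid0<t<\infty\}$. Set $\tau_a(x):=t_k(\lambda^x)$ if some flag through $a$ carries $x$, and $\tau_a(x):=0$ otherwise. For $\Delta^n$ the next lemma is essentially \cite[\S\S4--5]{Coe}. We need it for every logic and in first-order form.

\begin{lemma}[Coordinates]\label{lm:coord}
In $D_A$ the following hold.
\begin{enumerate}
\item $c_a(t)\sqsubseteq x$ iff $t\leq\tau_a(x)$.
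\item $[\vec a,\lambda]=\bigsqcup_kc_{a_k}(t_k(\lambda))$.
\item The axes are the comparability classes of the set of all $x\neq\bot$ which lie strictly below some $y$ with ${\downarrow}y$ a chain. The axis of $a$ has supremum $c_a(\infty)$, and $c_a(\infty)\sqsubseteq c_b(\infty)$ iff $b\leq a$.
\item For each order automorphism $h$ there are an automorphism $g$ of $A$ and increasing bijections $f_a$ of $[0,\infty]$ such that $h[\vec a,\lambda]=[g\vec a,\lambda']$, where $t_k(\lambda')=f_{a_k}(t_k(\lambda))$.
\end{enumerate}
\end{lemma}
\pf
(1) restates the definition, since $c_a(0)=\bot$ and for $t>0$ the only essential element of $c_a(t)$ is $a$.

(2) By (1), $x=[\vec a,\lambda]$ is an upper bound. Let $y$ be another. Each $a_k$ with $t_k(\lambda)>0$ is comparable with all essential elements of $y$. These $a_k$ and the essential elements of $y$ therefore form a chain, and any flag extending it carries both $x$ and $y$. Also $t_k(\lambda)\leq t_k(\lambda^y)$ for all $k$, so $x\sqsubseteq y$.

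(3) Let $y=[\vec a,\lambda]$. If $t_k(\lambda),t_l(\lambda)>0$ with $k\neq l$, then $c_{a_k}(\varepsilon)$ and $c_{a_l}(\varepsilon)$ are incomparable elements of ${\downarrow}y$ for small $\varepsilon>0$. Otherwise $y$ is some $c_a(t)$ and ${\downarrow}y=\{c_a(t')\mid t'\leq t\}$; every $c_a(t)$ with $t<\infty$ is of this kind. So the set in question is the union of the axes. The remaining claims follow from (1).

(4) By (3), $h$ permutes the axes, and the induced permutation $g$ of the proper elements is an order automorphism. Thus $h(c_a(t))=c_{ga}(f_a(t))$ for increasing bijections $f_a$. Now apply (2).
\epf

The formulas $t_k=\log(x_k/x_{k+1})$ define a chart of the interior of $\Delta^n$. In this chart all entropies cross an axis at the same constant slope. This fact will take the place of numerical values.

\begin{lemma}[Constant slope]\label{lm:slope}
Let $\mu$ be an entropy. All $\partial\mu/\partial t_l$ are negative on $[0,\infty)^{n-1}\setminus\{0\}$. Where $t_k>0$ is the only non-zero coordinate,
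\[
\frac{\partial\mu/\partial t_l}{\partial\mu/\partial t_k}=\kappa_{kl}:=\frac{\min(k,l)\,(n-\max(k,l))}{k(n-k)} .
\]
\end{lemma}
\pf
We have $\partial x/\partial t_l=\sum_{i\leq l<j}x_ix_j(e_i-e_j)$, so
\begin{equation}\label{eq:der}
\frac{\partial\mu}{\partial t_l}=\sum_{i\leq l<j}x_ix_j\,\partial_{ij}\mu .
\end{equation}
No term is positive, and the term $(i,j)=(1,n)$ is negative. Suppose that only $t_k$ is non-zero. By symmetry of $\mu$, the terms with $x_i=x_j$ vanish and those with $i\leq k<j$ are all equal. The sum contains $\min(k,l)(n-\max(k,l))$ terms of the latter kind.
\epf

\section{Isomorphisms and escorts}

\begin{theorem}[Escorts]\label{th:escort}
Let $\mu,\nu$ be entropies, and let $h$ be an order automorphism of $D_A$ such that $x\approx_\mu y$ implies $hx\approx_\nu hy$. Then
\[
h[\vec a,\lambda]=[g\vec a,E_\alpha\lambda]
\]
for an automorphism $g$ of $A$ and a number $\alpha>0$, and $\nu\circ E_\alpha$ is a function of $\mu$. The number $\alpha$ depends only on $\mu$ and $\nu$, and equals $1$ if $\mu=\nu$.
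\end{theorem}
\pf
Take $g$ and $f_a$ from Lemma \ref{lm:coord}. Fix a flag and write $f_k:=f_{a_k}$. Fix $k\neq l$, which is possible since $n\geq3$. Let $\mu(t,\varepsilon)$ denote the value of $\mu$ where $t_k=t$, $t_l=\varepsilon$ and the other coordinates vanish, and likewise for $\nu$.

Let $0<t<\infty$. By Lemma \ref{lm:slope} and the implicit function theorem, for small $\varepsilon\geq0$ we have $\mu(t,\varepsilon)=\mu(t+\delta(\varepsilon),0)$, with $\delta$ continuous and $\delta(\varepsilon)=\kappa_{kl}\varepsilon+o(\varepsilon)$. The hypothesis gives
\[
\nu\bigl(f_k(t),f_l(\varepsilon)\bigr)=\nu\bigl(f_k(t+\delta(\varepsilon)),0\bigr).
\]
The same expansion holds for $\nu$ at $f_k(t)$, with the same constant $\kappa_{kl}$, and $\nu(\cdot,0)$ is injective. Hence
\begin{equation}\label{eq:quot}
\frac{f_k(t+\delta(\varepsilon))-f_k(t)}{\delta(\varepsilon)}=(1+o(1))\,\frac{f_l(\varepsilon)}{\varepsilon}\qquad(\varepsilon\downarrow0).
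\end{equation}
Being monotone, $f_k$ is differentiable at some $t>0$, so $f_l(\varepsilon)/\varepsilon$ has a finite limit $\alpha_l$. Then (\ref{eq:quot}) shows that the continuous function $f_k$ has right derivative $\alpha_l$ at {\it every\,} $t>0$. Thus $f_k(t)=\alpha_lt$, and in particular $\alpha_k=\alpha_l$. So on this flag $h$ acts on lists by some $E_\alpha$, and $\nu\circ E_\alpha$ is constant on the level sets of $\mu$.

At most one $\alpha$ has this last property. Indeed, let $z=(\frac12,\frac12,0,\ldots,0)$ and let $c(t)$ be the list of $c_{a_1}(t)$. We have $\mu(e_1)<\mu(z)<\mu(\bot)$, so $\mu(c(t))=\mu(z)$ for some $0<t<\infty$. Since $E_\alpha z=z$, we get $\nu(c(\alpha t))=\nu(z)$, which determines $\alpha$. Therefore $\alpha$ does not depend on the flag or on $h$. If $\mu=\nu$ then $\alpha=1$ has the property.
\epf

\begin{corollary}\label{cl:aut}
For every entropy $\mu$, the automorphisms of $(D_A,\sqsubseteq,\approx_\mu)$ are exactly the maps $[\vec a,\lambda]\mapsto[g\vec a,\lambda]$ with $g$ an automorphism of $A$.
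\end{corollary}

\section{Dual gauges}

We now determine when $\alpha\neq1$ can occur for trace-form entropies. In this section $\mu=\mu_\varphi$ and $\nu=\mu_\psi$, and for some function $F$ and some $\alpha>0$
\begin{equation}\label{eq:F}
\nu\circ E_\alpha=F\circ\mu\quad\mbox{on }\Delta^n .
\end{equation}
Restriction to an axis of rank one shows, by Lemma \ref{lm:slope}, that $F$ is analytic with $F'>0$ on the interval $(\mu(e_1),\mu(\bot))$. Let $X$ be the interior of $\Delta^n$ with $\bot$ removed. It is connected, and $\mu$ maps it into that interval. Differentials are taken on $T:=\{v\in\mathbb{R}^n\mid\sum_iv_i=0\}$. Write $\psi\doteq\varphi$ if $\psi$ is a non-zero multiple of $\varphi$ plus an affine function. Finally set
\[
Z(x):=\sum_ix_i^\alpha,\qquad W(y):=\sum_iy_i^{1/\alpha},\qquad\mbox{so that}\quad W\circ E_\alpha=Z^{-1/\alpha}.
\]

\begin{lemma}\label{lm:line}
Let $n\geq4$, and let $f,g$ be analytic on $(0,1)$ with $f$ injective. Suppose that for all $x$ in a non-empty open subset of $X$ the vector $(g(x_i))_i$ is a linear combination of $(f(x_i))_i$ and $(1,\ldots,1)$. Then $g=cf+c'$ for constants $c,c'$.
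\end{lemma}
\pf
Fix $x_1\neq x_2$. They determine the two coefficients, and $x_3$ can still vary in an interval. The identity holds on that interval, hence on $(0,1)$.
\epf

\begin{theorem}[Duality]\label{th:dual}
Let $n\geq6$ and assume {\rm(\ref{eq:F})}. Then either
\begin{enumerate}
\item $\alpha=1$ and $\psi\doteq\varphi$, or
\item $\alpha\neq1$, $\varphi\doteq s^\alpha$ and $\psi\doteq s^{1/\alpha}$.
\end{enumerate}
\end{theorem}
\pf
If $\alpha=1$ then $d\nu=F'd\mu$, and Lemma \ref{lm:line} applies to $\varphi'$ and $\psi'$. Here and below, strict concavity ensures that the multiple obtained is non-zero.

Let $\alpha\neq1$. It suffices to prove one of the two conclusions in (2). For if $\varphi\doteq s^\alpha$, then $\nu$ is an analytic function of $W$ on $X$, and Lemma \ref{lm:line} gives $\psi\doteq s^{1/\alpha}$. The converse follows in the same way from $F^{-1}$.

Set $k(s,z):=\psi(s^\alpha/z)$, so that (\ref{eq:F}) reads $\sum_ik(x_i,Z(x))=F(\mu(x))$. Differentiating twice at $x\in X$ along $v\in T$ gives
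\begin{equation}\label{eq:hess}
\sum_iB_iv_i^2=F''(\mu)\,d\mu(v)^2-2\,dZ(v)\,\omega(v),
\end{equation}
where
\begin{align*}
B_i&:=k_{ss}(x_i,Z)+\alpha(\alpha-1)x_i^{\alpha-2}\sum_jk_z(x_j,Z)-F'(\mu)\varphi''(x_i),\\
\omega(v)&:=\sum_ik_{sz}(x_i,Z)v_i+\tfrac12\,dZ(v)\sum_jk_{zz}(x_j,Z).
\end{align*}
The right side of (\ref{eq:hess}) is a quadratic form of rank at most $3$. If no $B_i$ vanished at $x$, the left side would be non-degenerate on $\mathbb{R}^n$, and so of rank at least $n-2\geq4$ on $T$. Hence $\prod_iB_i=0$ on $X$. The $B_i$ are analytic and $X$ is connected, so one of them vanishes identically. By symmetry all do. Thus
\begin{equation}\label{eq:rank}
F''(\mu)\,d\mu(v)^2=2\,dZ(v)\,\omega(v)\qquad(x\in X,\ v\in T).
\end{equation}
Note that $dZ\neq0$ on $X$, because $\alpha\neq1$.

Suppose $F''(\mu)\neq0$ somewhere on $X$. On a non-empty open set, (\ref{eq:rank}) then shows that $d\mu$ vanishes on the kernel of $dZ$, so it is a multiple of $dZ$. Lemma \ref{lm:line}, applied to $s^{\alpha-1}$ and $\varphi'$, gives $\varphi\doteq s^\alpha$.

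Otherwise (\ref{eq:rank}) gives $\omega=0$ on $T$ for all $x\in X$. Put $y=E_\alpha x$ and $\chi(s):=(s\psi'(s))'$. Then
\[
k_{sz}(x_i,Z)=-\alpha Z^{-2}x_i^{\alpha-1}\chi(y_i).
\]
So $(x_i^{\alpha-1}\chi(y_i))_i$ is a linear combination of $(1,\ldots,1)$ and $(x_i^{\alpha-1})_i$. Dividing by $x_i^{\alpha-1}$, we see that $(\chi(y_i))_i$ is a linear combination of $(y_i^{1/\alpha-1})_i$ and $(1,\ldots,1)$. Lemma \ref{lm:line} and two integrations yield
\[
\psi(s)=c_1s^{1/\alpha}+c_2s+c_3\log s+c_4 .
\]
Continuity at $0$ forces $c_3=0$, so $\psi\doteq s^{1/\alpha}$.
\epf

For Shannon entropy, the behaviour at the boundary can replace the rank argument.

\begin{theorem}[Recognition of Shannon entropy]\label{th:shannon}
Let $n\geq3$ and assume {\rm(\ref{eq:F})} with $\mu=H$. Then $\alpha=1$ and $\psi\doteq-s\log s$.
\end{theorem}
\pf
Let $x$ have support $\{1,2,3\}$ and let $y=E_\alpha x$. Multiply $x_3$ by $e^\theta$, renormalize, and differentiate (\ref{eq:F}) at $\theta=0$. With $b:=\sum_{j\leq3}y_j\psi'(y_j)$ this gives, for $x\neq\bot$,
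\[
\alpha y_3\bigl(\psi'(y_3)-b\bigr)=-F'(H(x))\,x_3\bigl(\log x_3+H(x)\bigr).
\]
Take $(y_1,y_2,y_3)=((1-\eta)p,(1-\eta)(1-p),\eta)$ with $0<p<1$ fixed and $\eta\downarrow0$. Then $x_3=\eta^{1/\alpha}/W(y)$. The quantities $H(x)$ and $W(y)$ tend to limits $H_p\in(0,\log2]$ and $W_p$, with errors $O(\eta^c)$ for some $c>0$. Concavity and continuity give $\eta\psi'(\eta)\to0$, so
\[
b\to p\psi'(p)+(1-p)\psi'(1-p)<\psi'(0+).
\]
With $C_p:=F'(H_p)/W_p>0$ we obtain
\begin{equation}\label{eq:edge}
\alpha\eta^{1-1/\alpha}\bigl(\psi'(\eta)-b\bigr)=C_p\Bigl(\frac1\alpha\log\frac1\eta+\log W_p-H_p\Bigr)+o(1).
\end{equation}
If $\alpha<1$, the left side grows at least like a power of $1/\eta$, which is impossible. So $\alpha\geq1$. Subtract (\ref{eq:edge}) for two values of $p$. The difference of the left sides is bounded, so $C_p$ does not depend on $p$.

If $\alpha>1$ that difference tends to $0$, so $\log W_p-H_p$ does not depend on $p$ either. But this quantity tends to $0$ as $p\to0$ and equals $-(\log2)/\alpha$ at $p=\frac12$. Hence $\alpha=1$.

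Now $W_p=1$, so $F'$ equals a constant $C$ on $(0,\log2]$, and by analyticity on $(0,\log n)$. Then $d\nu=C\,dH$ shows that $\psi'(s)+C\log s$ takes equal values at any two positive numbers with sum less than $1$. It is therefore constant.
\epf

Call an order automorphism of $\Delta^n$ a {\it gauge\,} for $\mu_\varphi$ if it transforms $\approx_{\mu_\varphi}$ into $\approx_{\mu_\psi}$ for some trace-form entropy $\mu_\psi$. Gauges are the ways of assigning probabilities to the abstract states which are consistent with the data. The three theorems above and (\ref{eq:dual}) count them.

\begin{corollary}
Up to relabeling of outcomes, Shannon entropy has exactly one gauge for every $n\geq3$. For $n\geq6$ so does every $\mu_\varphi$, unless $\varphi\doteq s^q$ with $q>0$, $q\neq1$. In that case there are exactly two, the identity and $E_q$.
\end{corollary}

\begin{remark}\rm
Theorem \ref{th:dual} needs some bound on $n$. Three numbers with sum zero satisfy $2\sum u_i^4=(\sum u_i^2)^2$, so $-(s-\frac13)^2$ and $-(s-\frac13)^4$ give the same level sets on $\Delta^3$. This example changes the entropy but not the probabilities.
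\end{remark}

\begin{problem}
For $3\leq n\leq5$, can a trace-form entropy outside the R\'enyi--Tsallis family have a second gauge?
\end{problem}

\section{Probability from comparison}\label{sec:def}

So far the probabilities are only determined implicitly. We now define them. From here on $\approx$ means $\approx_H$, which on $\Omega^n$ is equality of von Neumann entropy. {\it Definable\,} means first-order definable, without parameters unless these are mentioned.

Let $\Rexp=(\mathbb{R},<,+,\cdot,\exp)$, and let $A\sqcup\Rexp$ be the two-sorted structure with no relation between its sorts. We allow the poset $A$ to carry any further relations among its proper elements. If it does, $D_A$ is given the corresponding relations among the states $c_a(\infty)$.

\begin{theorem}[Definability]\label{th:def}
Let $n\geq3$. A relation on $D_A$ is definable in $(D_A,\sqsubseteq,\approx)$ iff its preimage under $(\vec a,\lambda)\mapsto[\vec a,\lambda]$ is definable in $A\sqcup\Rexp$.
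\end{theorem}
\pf
The preimages of equality and of the primitive relations are definable, which proves one direction. For the other we construct definable copies of $A$ and $\Rexp$ in $D_A$, as quotients of definable sets, for which $(\vec a,\lambda)\mapsto[\vec a,\lambda]$ is definable. By Lemma \ref{lm:coord}(3), the states $c_a(\infty)$ form a definable copy of the proper part of $A$, and each axis is definable from its supremum.

\smallskip
{\it The quadrant.} Fix a flag $\vec a$. Until the last step it is a parameter of our formulas, which are otherwise the same for all flags. Let $U$ and $V$ be the axes of $a_1$ and $a_2$ with $\bot$ added. We denote $c_{a_1}(u)\in U$ by $u$ and $c_{a_2}(v)\in V$ by $v$. At this stage only the orders of $U$ and $V$ are known to be definable.

Let $x(u,v)$ be the state on $\vec a$ with list proportional to $(e^u,1,e^{-v},0,\ldots,0)$. It is the supremum of $u$, $v$ and the $c_{a_k}(\infty)$ with $k\geq3$, so it is a definable function of $u$ and $v$. Its entropy $G(u,v)$ is analytic, and strictly decreasing in each variable on the quadrant. From (\ref{eq:der}) for three outcomes, with $\partial_{ij}H=-\log(x_i/x_j)$, we get
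\begin{equation}\label{eq:Q}
Q(u,v):=\frac{\partial G/\partial u}{\partial G/\partial v}=\frac{u(1+e^v)+v}{u+v+ve^{-u}}\qquad\mbox{for }(u,v)\neq(0,0).
\end{equation}
In particular $Q(u,0)=2$. For $v>0$ the numerator of $\partial Q/\partial u$ is
\[
ve^v+ve^{-u}\bigl((1+u)(1+e^v)+v\bigr)>0,
\]
so $Q(\cdot,v)$ increases strictly from $\frac12$ to $1+e^v$.

Let $u*v$ be the unique element of $U$ with $x(u*v,0)\approx x(u,v)$. This operation is definable. For $u>0$ it is analytic near $(u,0)$, with
\begin{equation}\label{eq:star}
u*\delta=u+\tfrac12\delta+o(\delta)
\end{equation}
locally uniformly in $u$.

\smallskip
{\it Germs.} Let $P$ be the set of $p=(u,u',v)\in U\times U\times V$ with non-zero entries. For small $\delta\in V$ let $r_p(\delta)$ be the element $\delta'\in V$ such that
\[
\exists w\in V:\quad x(u*\delta,v)\approx x(u,w)\quad\&\quad x(u'*\delta',v)\approx x(u',w).
\]
It exists by the implicit function theorem and is unique by monotonicity. By (\ref{eq:star}) the two conditions give
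\[
w-v=\tfrac12Q(u,v)\delta+o(\delta)=\tfrac12Q(u',v)\delta'+o(\delta').
\]
Hence the germ $r_p$ at $0$ has {\it slope\,}
\[
m(p):=\lim_{\delta\downarrow0}\frac{r_p(\delta)}{\delta}=\frac{Q(u,v)}{Q(u',v)} .
\]
The function $m$ is continuous and strictly increasing in $u$. Since $v$ can be arbitrarily large, it maps $P$ onto $(0,\infty)$.

\smallskip
{\it Arithmetic.} Let $f$ be a germ at $0$ of a map $V\to V$, with slope $\gamma$. Then $\gamma\leq m(u,u',v)$ iff for every $u_+>u$ we have $f\leq r_{(u_+,u',v)}$ near $0$. Likewise $\gamma\geq m(u,u',v)$ iff for every $0<u_-<u$ we have $f\geq r_{(u_-,u',v)}$ near $0$. When $f$ ranges over a definable family, these conditions are first-order. We apply them to three families, indexed by $p,p'\in P$:
\begin{itemize}
\item $f=r_p$, of slope $m(p)$;
\item $f=r_p\circ r_{p'}$, of slope $m(p)m(p')$;
\item $f$ given by $u*f(\delta)=(u*r_p(\delta))*r_{p'}(\delta)$, where $u$ is the first entry of $p$. By (\ref{eq:star}) its slope is $m(p)+m(p')$.
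\end{itemize}
So $m(p)=m(p')$ is a definable equivalence relation. Its quotient $K$ is a copy of $(0,\infty)$ with definable order, product and sum. Limits of definable $K$-valued maps, when they exist in $K$, are definable from the orders.

\smallskip
{\it The exponential.} Let $u,v,v'$ be non-zero. Each line below defines a map with values in $K$ from the maps preceding it; all limits are read off from (\ref{eq:Q}).
\begin{align*}
Q(u,v)&=\tfrac12\lim_{u'\to0}m(u,u',v),\\
e^v&=\lim_{u\to\infty}Q(u,v)-1,\\
d(u,v)&:=1+e^v-Q(u,v)=\frac{v\,(e^v+(1+e^v)e^{-u})}{u+v+ve^{-u}},\\
v/v'&=\frac{e^{v'}}{e^v}\lim_{u\to\infty}\frac{d(u,v)}{d(u,v')},\\
v&=\lim_{v'\to0}\,(e^{v'}-1)\cdot(v/v'),\\
\frac{u}{1+e^{-u}}&=\lim_{v\to\infty}\frac{v\,Q(u,v)}{e^v}.
\end{align*}
The fifth line is a definable bijection $V\setminus\{\bot\}\to K$. Together with the second it defines $\exp$ on $K$. The function $u/(1+e^{-u})$ is strictly increasing and is now definable on $K$. So the last line shows that $c_{a_1}(u)\mapsto u$ is a definable bijection $U\setminus\{\bot\}\to K$.

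\smallskip
{\it Removing the flag.} For $b,b'$ of rank one, $c_b(u)\approx c_{b'}(u')$ iff $u=u'$. Hence the union of the axes of rank one, modulo $\approx$, is a copy of $(0,\infty)$. Every flag induces the standard order, sum, product and exponential on it. Quantifying over the flag makes these definable without parameters, and formal differences give a copy of $\Rexp$.

For $a$ of rank $k$ and $0<t<\infty$ we have $c_a(t)\approx c_b(u_k(t))$, where $u_k$ is an injective function definable in $\Rexp$. So $(a,t)\mapsto c_a(t)$ is definable. By Lemma \ref{lm:coord}(2), so is $(\vec a,\lambda)\mapsto[\vec a,\lambda]$.
\epf

\begin{corollary}[Classical states]
Let $n\geq3$. A relation on $\Delta^n$ is definable from $\sqsubseteq$, $\approx$ and names for the pure states iff it is definable in $\Rexp$. This includes the comparisons $x_i\leq y_j$, the mixtures $z_1x+(1-z_1)y$ for $x,y,z\in\Delta^n$, and conditioning on an event.
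\end{corollary}
\pf
With its atoms named, every element of the finite logic $A$ is definable. So a subset of $A^k\times\mathbb{R}^l$ is definable iff each of its fibres over $A^k$ is definable in $\Rexp$. Apply Theorem \ref{th:def}.
\epf

\begin{corollary}[Quantum states]\label{cl:quant}
Let $n\geq3$. Every $\Rexp$-definable relation among the lists of eigenvalues of quantum states is definable in $(\Omega^n,\sqsubseteq,\approx)$. The mixture $(\rho,\sigma)\mapsto\frac12(\rho+\sigma)$ is not definable, even with parameters and with arbitrary further relations among subspaces.
\end{corollary}
\pf
The first claim is contained in Theorem \ref{th:def}. By induction on formulas, a subset of $A^k\times\mathbb{R}^l$ definable with parameters in $A\sqcup\Rexp$ is a finite union of products $S\times S'$ with $S\subseteq A^k$ and $S'\subseteq\mathbb{R}^l$. So such a definable function from a subset of $A^k$ to $\mathbb{R}$ takes finitely many values. If mixing were definable, then by Theorem \ref{th:def} so would be the function sending two lines to the largest eigenvalue of the even mixture of their pure states. For lines spanned by unit vectors $\xi,\zeta$ this eigenvalue is $\frac12(1+|\langle\xi,\zeta\rangle|)$, which takes every value in $[\frac12,1]$.
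\epf

\begin{corollary}[Decidability]
For each $n\geq3$, the first-order theories of $(\Delta^n,\sqsubseteq,\approx)$ and $(\Omega^n,\sqsubseteq,\approx)$ are Turing equivalent to that of $\Rexp$. They are decidable if Schanuel's conjecture holds.
\end{corollary}
\pf
The translations in Theorem \ref{th:def} are effective, and so is the reduction of a sentence about $A\sqcup\Rexp$ to a Boolean combination of sentences about the two sorts. The powerset is finite, and $\mathbb{L}^n$ is interpretable in the field $\mathbb{C}$, so both logics have decidable theories. Macintyre and Wilkie \cite{MW} proved that Schanuel's conjecture implies decidability of the theory of $\Rexp$.
\epf

\noindent{\bf Interpretation.}
Add orthogonality of subspaces to $(\Omega^n,\sqsubseteq,\approx)$. By Uhlhorn's theorem \cite{Uhl}, for $n\geq3$ a bijection of the lines which preserves orthogonality in both directions comes from a unitary or antiunitary operator. By Corollary \ref{cl:aut}, every automorphism of the enlarged structure therefore preserves mixtures. Still, by Corollary \ref{cl:quant}, no formula defines them. Invariance under symmetries is thus a strictly weaker sense of ``determining probability'' than definability.

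Order and equality of entropy produce the same numbers for classical and for quantum systems. Classically nothing more is needed, because the logic is finite. Quantum theory also has to connect these numbers with angles between subspaces. That connection is the Born rule, and no structure placed on the logic alone makes it definable.

\begin{thebibliography}{99}\small
\bibitem{Ber} J.-F. Bercher. Escort entropies and divergences and related canonical distribution. arXiv:1109.3311, 2011.
\bibitem{Coe} B. Coecke. Entropic geometry from logic. {\it Electronic Notes in Theoretical Computer Science\,} 83, 2003. arXiv:quant-ph/0212065.
\bibitem{CM} B. Coecke and K. Martin. A partial order on classical and quantum states. Research Report PRG-RR-02-07, Oxford University Computing Laboratory, 2002.
\bibitem{Dom} Z. Domotor. Probabilistic relational structures and their applications. Technical Report 144, Institute for Mathematical Studies in the Social Sciences, Stanford University, 1969.
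\bibitem{ET} A. Enciso and P. Tempesta. Uniqueness and characterization theorems for generalized entropies. arXiv:1702.01336, 2017.
\bibitem{GGJ} A. N. Gorban, P. A. Gorban and G. Judge. Entropy: the Markov ordering approach. {\it Entropy\,} 12, 2010. arXiv:1003.1377.
\bibitem{IU} R. S. Ingarden and K. Urbanik. Information without probability. {\it Colloquium Mathematicum\,} 9, 1962.
\bibitem{MW} A. Macintyre and A. J. Wilkie. On the decidability of the real exponential field. In {\it Kreiseliana}, A K Peters, 1996.
\bibitem{MPP} D. Marker, Y. Peterzil and A. Pillay. Additive reducts of real closed fields. {\it Journal of Symbolic Logic\,} 57, 1992.
\bibitem{PS} Y. Peterzil and S. Starchenko. A trichotomy theorem for o-minimal structures. {\it Proceedings of the London Mathematical Society\,} 77, 1998.
\bibitem{TMP} C. Tsallis, R. S. Mendes and A. R. Plastino. The role of constraints within generalized nonextensive statistics. {\it Physica A\,} 261, 1998.
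\bibitem{Uhl} U. Uhlhorn. Representation of symmetry transformations in quantum mechanics. {\it Arkiv f\"or Fysik\,} 23, 1963.
\bibitem{Wet} J. van de Wetering. Ordering information on distributions. Master's thesis, 2016. arXiv:1701.06924.
\end{thebibliography}
\end{document}
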